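\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{{\bf 1}}
\newcommand{\tG}{\widetilde G}

\title{A short convergence proof for the defect-correction doubling algorithm for quadratic matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short convergence proof is given for the doubling algorithm of Bini and Meini, which refines an approximation $\tG$ to a solution $G$ of $A_1X^2+A_0X+A_{-1}=0$. The approximation is read as a boundary condition for a three-term recurrence, and one explicit solution of this recurrence yields the error, without pencils or eigenvectors. The proof holds in any unital Banach algebra under hypotheses already used in the original analysis: there is no breakdown, and the reversed equation has a solution $V$ with $\rho(G)\rho(V)<1$ and $I-\tG V$ invertible. For stochastic $G$ and $\tG$, the shifted variant of the algorithm is shown to generate the same approximations as the unshifted one, so it needs no convergence proof of its own. For recurrent quasi-birth-and-death processes with finitely many phases and stochastic $\tG$, a separate argument gives the accelerated rate assuming only that there is no breakdown. This includes null recurrence.
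\end{abstract}

\section{Introduction}
Given square matrices $A_{-1},A_0,A_1$ of finite or infinite size, consider the equation
\begin{equation}\label{eq:mateq}
A_1X^2+A_0X+A_{-1}=0.
\end{equation}
It arises in quadratic eigenvalue problems and in quasi-birth-and-death (QBD) processes, where the sought solution $G$ is the minimal nonnegative one \cite{blm:book}. The speed of the algorithms that compute $G$ depends on the spectral radii $\sigma=\rho(G)$ and $\tau=\rho(V)$, where $V$ solves the reversed equation $A_{-1}V^2+A_0V+A_1=0$.

The Structure-preserving Doubling Algorithm (SDA) \cite{bim:book}, \cite{hll:book} is among the fastest of these algorithms, but its classical form makes no use of an initial guess. Bini and Meini \cite{bm} applied it to the defect $H=G-\tG$ of a given approximation $\tG$ and obtained a sequence of refinements $G_k$. Their main result, stated in Sections 3.3, 4 and 5.1 of \cite{bm}, is that, if there is no breakdown, $\sigma\tau<1$ and $I-\tG V$ is invertible, then:
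\begin{enumerate}
\item[(A)] $\limsup_k\|G-G_k\|^{1/2^k}\le\sigma\tau$, for matrices and in Banach algebras, with companion identities and rates for the auxiliary sequences of SDA;
\item[(B)] if $G$ and $\tG$ are stochastic matrices, $\sigma$ can be replaced by the second largest modulus $\tilde\sigma$ of the eigenvalues of $G$;
\item[(C)] the rate $\tilde\sigma\tau$ also holds for a shifted variant, if $V$ is diagonalizable.
\end{enumerate}

The proof of (A) in \cite{bm} linearizes both \eqref{eq:mateq} and the defect equation, shows that the two pencils are equivalent, and transports a dual deflating subspace from one to the other. It then quotes from \cite{bim:book} the reduction of a pencil to standard form, the squaring property of SDA and the general convergence theorem. Part (B) is obtained by expanding in eigenvectors of $G$. Part (C) uses a third pencil, a shift theorem, and a new dual subspace built one eigenvector at a time. The later treatments that we know, namely the application to square roots in \cite{ckm} and the general framework of \cite{llxll}, also proceed through pencils, standard forms and dual equations.

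Here we work directly with the recurrence $A_{-1}x_j+A_0x_{j+1}+A_1x_{j+2}=0$. One elimination shows that its solutions satisfy
\[
x_{m+1}=\tG x_m\quad\Longrightarrow\quad x_1=G_kx_0,\qquad m=2^k.
\]
Since $G^j$ and $V^{m+1-j}$ are solutions, (A) follows by substituting the combination of the two that meets the condition on the left. Part (B) reduces to a one-line identity. Part (C) follows from (B), for every $V$, because the shift leaves $G_k$ unchanged. The only outside result used in these proofs is Gelfand's formula for the spectral radius.

Superlinear convergence is also asserted in \cite[Section 4.1]{bm} for null recurrent processes. The argument given there does not reach this case, where $\sigma\tau=1$ and $I-\tG V$ is singular. We prove the assertion separately for matrices of finite size.

Several ingredients are classical. The elimination is the composition rule of scattering theory \cite{redheffer}, which underlies doubling algorithms \cite{anderson}; for versions in terms of Schur complements and censoring see \cite{poloni}, \cite{np}. Combining two matrix-geometric sequences to meet boundary conditions goes back to Hajek \cite{hajek}. Bini and Gemignani \cite{bg} obtained self-correcting iterations by placing the current approximation in a corner of a block tridiagonal matrix, and this is the closest antecedent of our boundary condition. The treatment of null recurrence adapts the analysis of fixed point iterations with a stochastic starting matrix in \cite{meini}, \cite{blm:fpi}. What we add is the direct derivation of (A) from the boundary condition, the coincidence of the shifted and unshifted approximations, and the proof for this algorithm in the null recurrent case.

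Section \ref{sec:prel} recalls SDA and performs the elimination. Section \ref{sec:main} proves (A). Section \ref{sec:stoc} proves (B) and (C), and then deals with the shifted pencil and with null recurrence. Section \ref{sec:qt} concerns quasi-Toeplitz matrices, and Section \ref{sec:con} concludes.

\section{Preliminaries on SDA}\label{sec:prel}
All matrices belong to a Banach algebra $\mathcal B$ with identity $I$, for instance the $n\times n$ matrices with an operator norm. Throughout, we write
\[
m=2^k,\qquad r(X_k)=\limsup_k\|X_k\|^{1/m}.
\]
The rate $r$ is submultiplicative when finite, is at most $1$ for bounded sequences, and satisfies $r(A^m)=\rho(A)$ by Gelfand's formula $\rho(A)=\lim_j\|A^j\|^{1/j}$.

From starting values $E_0,F_0,P_0,Q_0$, SDA computes
\begin{equation}\label{eq:sda}
\begin{aligned}
E_{k+1}&=E_k(I-Q_kP_k)^{-1}E_k,& Q_{k+1}&=Q_k+E_k(I-Q_kP_k)^{-1}Q_kF_k,\\
F_{k+1}&=F_k(I-P_kQ_k)^{-1}F_k,& P_{k+1}&=P_k+F_k(I-P_kQ_k)^{-1}P_kE_k.
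\end{aligned}
\end{equation}
A \emph{breakdown} occurs if a required inverse does not exist in $\mathcal B$. Each step eliminates the midpoint of a chain of linear equations, in the following sense.

\begin{lemma}\label{lem:elim}
Suppose that the first $k$ steps can be carried out. If
\begin{equation}\label{eq:one}
x_{j+1}=E_0x_j+Q_0y_{j+1},\quad y_j=P_0x_j+F_0y_{j+1},\qquad 0\le j<m,
\end{equation}
then
\begin{equation}\label{eq:ends}
x_m=E_kx_0+Q_ky_m,\qquad y_0=P_kx_0+F_ky_m.
\end{equation}
\end{lemma}

\begin{proof}
For $k=0$ there is nothing to prove. Apply the statement for $k$ to both halves of a chain of length $2m$. Omitting the subscript $k$, we have
\begin{align*}
x_m&=Ex_0+Qy_m,& y_m&=Px_m+Fy_{2m},\\
x_{2m}&=Ex_m+Qy_{2m},& y_0&=Px_0+Fy_m.
\end{align*}
The first row gives
\[
x_m=(I-QP)^{-1}(Ex_0+QFy_{2m}),\quad y_m=(I-PQ)^{-1}(PEx_0+Fy_{2m}).
\]
Substitution in the second row gives the statement for $k+1$.
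\end{proof}

\section{Solving the quadratic matrix equation}\label{sec:main}
From now on, $G,V\in\mathcal B$ satisfy
\begin{equation}\label{eq:GV}
A_1G^2+A_0G+A_{-1}=0,\qquad A_{-1}V^2+A_0V+A_1=0,
\end{equation}
and $\sigma=\rho(G)$, $\tau=\rho(V)$, $H=G-\tG$.

\subsection{The approximation as a boundary condition}
The algorithm of \cite{bm} applies \eqref{eq:sda} with
\begin{equation}\label{eq:start}
E_0=-KA_{-1},\quad F_0=Q_0=-KA_1,\quad P_0=E_0-\tG,\qquad K=(A_0+A_1\tG)^{-1},
\end{equation}
and returns $G_k=\tG+P_k$.\footnote{We correct two misprints in \cite{bm}. The update of $Q_k$ in its equation (5) is replaced by the standard one, and the sign of $Q_0$ in its equation (19) by the one that its pencil (17) dictates.} The existence of $K$ is always assumed, as part of the absence of breakdown.

Let $x_0,\ldots,x_{m+1}$ solve the recurrence
\begin{equation}\label{eq:rec}
A_{-1}x_j+A_0x_{j+1}+A_1x_{j+2}=0
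\end{equation}
for $0\le j<m$, and set $y_j=x_{j+1}-\tG x_j$. Then
\[
A_{-1}x_j+(A_0+A_1\tG)x_{j+1}+A_1y_{j+1}=0.
\]
Multiplying by $K$ gives the first equation in \eqref{eq:one}, and subtracting $\tG x_j$ from that equation gives the second. Hence \eqref{eq:ends} holds for every solution of \eqref{eq:rec}. In particular,
\begin{equation}\label{eq:key}
x_{m+1}=\tG x_m\quad\Longrightarrow\quad x_1=G_kx_0,\quad x_m=E_kx_0.
\end{equation}

\subsection{Convergence}
The following theorem contains (A).

\begin{theorem}\label{th:main}
Assume that $\sigma\tau<1$, that $I-\tG V$ is invertible, and that there is no breakdown. With $\Delta_k=V^m(I-\tG V)^{-1}HG^m$, we have
\begin{equation}\label{eq:err}
(G-G_k)(I-V\Delta_k)=(I-GV)\Delta_k,
\end{equation}
and
\begin{equation}\label{eq:rate}
r(G-G_k)\le\tau\, r(HG^m)\le\sigma\tau.
\end{equation}
Moreover, with $Y=V(I-\tG V)^{-1}$ and $Z=(I-\tG V)V(I-\tG V)^{-1}$,
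\begin{equation}\label{eq:four}
\begin{aligned}
E_k&=(I-Q_kH)G^m,&\qquad H-P_k&=F_kHG^m,\\
F_k&=(I-P_kY)Z^m,& Y-Q_k&=E_kYZ^m,
\end{aligned}
\end{equation}
and $r(E_k)\le\sigma$, $r(F_k)\le\tau$, $r(Y-Q_k)\le\sigma\tau$.
\end{theorem}

\begin{proof}
By \eqref{eq:GV}, the sequence
\begin{equation}\label{eq:test}
x_j=G^j-V^{m+1-j}(I-\tG V)^{-1}HG^m
\end{equation}
solves \eqref{eq:rec}, and $x_{m+1}-\tG x_m=HG^m-HG^m=0$. So \eqref{eq:key} gives $(G-G_k)x_0=Gx_0-x_1$. This is \eqref{eq:err}, since $x_0=I-V\Delta_k$ and $x_1=G-\Delta_k$.

Now $r(\Delta_k)\le\tau\,r(HG^m)\le\sigma\tau<1$. For large $k$ we therefore have $\|V\Delta_k\|\le\frac12$, so that $\|X\|\le2\|Xx_0\|$ for all $X\in\mathcal B$. Taking $X=G-G_k$ proves \eqref{eq:rate}. Taking $X=E_k$ proves $r(E_k)\le\sigma$, because $E_kx_0=x_m=(I-YH)G^m$.

The identities \eqref{eq:four} are \eqref{eq:ends} written for the solutions $G^j$ and $V^{m+1-j}(I-\tG V)^{-1}$, whose pairs $(x_j,y_j)$ are $(G^j,HG^j)$ and $(YZ^{m-j},Z^{m-j})$. Their second row gives the last two rates, since $P_k$ is bounded and $\rho(Z)=\tau$.
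\end{proof}

The assumptions of \cite{bm} that $A_0$ is invertible and $\sigma,\tau\le1$ were not needed. The invertibility of $I-\tG V$, which enters \cite{bm} through the definition of $Y$, cannot be omitted. Indeed, for $2x^2-5x+2=0$ with $G=V=\frac12$ and $\tG=2$, there is no breakdown and $G_k=2$ for all $k$.

The general theorem on SDA quoted as \cite[Theorem 2]{bm} has the same proof. Its hypotheses say that pairs $(W^j,XW^j)$ and $(YZ^{m-j},Z^{m-j})$ solve \eqref{eq:one}, with $\rho(W)\rho(Z)<1$. Subtracting the second pair times $XW^m$ from the first makes $y_m=0$ and $x_0\to I$. Then Lemma \ref{lem:elim} gives $(X-P_k)x_0=(I-XY)Z^mXW^m$ and $E_kx_0=(I-YX)W^m$, and one concludes as above.

\section{The stochastic case}\label{sec:stoc}
If $G$ and $\tG$ are stochastic, $\one$ is the vector of ones and $u^T\one=1$, then $J=\one u^T$ satisfies
\begin{equation}\label{eq:J}
GJ=\tG J=J^2=J.
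\end{equation}
In Sections \ref{sec:acc}--\ref{sec:pencil}, $J$ may be any element of $\mathcal B$ with this property. We set $\tilde\sigma=\rho(G-J)$.

For finite matrices and $J=\one u^T$, this is the number $\tilde\sigma$ in (B), as observed by Brauer \cite{brauer}. To see this, take a basis that begins with $\one$. The first columns of $G$ and $J$ both become $(1,0,\ldots,0)^T$, and $J$ vanishes outside its first row. So subtracting $J$ replaces one eigenvalue $1$ of $G$ by $0$ and keeps the others.

\subsection{Convergence acceleration}\label{sec:acc}
\begin{corollary}\label{cor:acc}
Under \eqref{eq:J} and the hypotheses of Theorem \ref{th:main}, $r(G-G_k)\le\tilde\sigma\tau$.
\end{corollary}

\begin{proof}
Since $HG^jJ=HJ=0$ for all $j$, induction gives $HG^j=H(G-J)^j$. Now use \eqref{eq:rate}.
\end{proof}

This proves (B), whatever the Jordan structure of $G$.

\subsection{The shifted iteration}\label{sec:shift}
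The variant in \cite[Section 4.2]{bm}, which is related to the shift technique of \cite{hmr}, replaces $E_0$ by $E_0-J$ and keeps the other starting values. We mark its iterates with a bar.

\begin{proposition}\label{prop:same}
Under \eqref{eq:J}, the shifted and unshifted iterations break down at the same step, if at all, and until then $\bar P_k=P_k$ and $\bar F_k=F_k$.
\end{proposition}

\begin{proof}
The constant sequence $x_j=G^jJ=J$ solves \eqref{eq:rec} with $y_j=0$, so \eqref{eq:ends} gives $P_kJ=0$ and $E_kJ=J$. Omit the subscript $k$. The inverse $T=(I-PQ)^{-1}$ exists exactly when $(I-QP)^{-1}$ does, and the latter is then $I+QTP$. Thus a step of \eqref{eq:sda} reads
\begin{align*}
F_{k+1}&=FTF,& P_{k+1}&=P+FTPE,\\
E_{k+1}&=E(E+QTPE),& Q_{k+1}&=Q+EQTF.
\end{align*}
Add elements of $J\mathcal B=\{JX:X\in\mathcal B\}$ to $E$ and $Q$. Since $PJ=0$, the products $PQ$ and $PE$ do not change, and neither do $T$ and the first row. Since $EJ=J$, the second row changes only by elements of $J\mathcal B$. The shift is a change of this kind at $k=0$, so the claim follows by induction.
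\end{proof}

Corollary \ref{cor:acc} therefore applies to the shifted variant. This proves (C), with no diagonalizability assumption, and completes the proof of (A)--(C).

\subsection{The shifted pencil}\label{sec:pencil}
The proof of (C) in \cite{bm} passes through its Proposition 1 and its equation (25). They are no longer needed, but we recover them here, in corrected form, for completeness. Set $R(X)=A_1X^2+A_0X+A_{-1}$,
\[
\widetilde M=\begin{bmatrix}\tG&I\\-R(\tG)&-(A_0+A_1\tG)\end{bmatrix},\quad
N=\begin{bmatrix}I&0\\0&A_1\end{bmatrix},\quad
C=\begin{bmatrix}J&0\\0&0\end{bmatrix},
\]
and $\bar M=\widetilde M-C$.

\begin{proposition}\label{prop:pencil}
Assume \eqref{eq:J} and the hypotheses of Theorem \ref{th:main}, and let $\widehat Y=Y-JYZ$. Then, for $\lambda\ne0$,
\begin{equation}\label{eq:pencil}
(\bar M-\lambda N)(I-\lambda^{-1}C)=\widetilde M-\lambda N,\qquad
\bar M\begin{bmatrix}\widehat Y\\I\end{bmatrix}Z=N\begin{bmatrix}\widehat Y\\I\end{bmatrix}.
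\end{equation}
The shifted iterates satisfy \eqref{eq:four} with $G-J$ and $\widehat Y$ in place of $G$ and $Y$, and $r(\bar E_k)\le\tilde\sigma$, $r(\widehat Y-\bar Q_k)\le\tilde\sigma\tau$.
\end{proposition}

\begin{proof}
We have $NC=C$, and $\bar MC=0$ because $(\tG-J)J=0$ and $R(\tG)J=R(G)J=0$. This gives the first identity. The block column $\mathcal Y=\left[\begin{smallmatrix}Y\\I\end{smallmatrix}\right]$ satisfies $\widetilde M\mathcal YZ=N\mathcal Y$: after right multiplication by $I-\tG V$, the two rows reduce to $V=V$ and to the second equation in \eqref{eq:GV}. Hence
\[
\bar M(\mathcal Y-C\mathcal YZ)Z=(\widetilde M-C)\mathcal YZ=N(\mathcal Y-C\mathcal YZ),
\]
which is the second identity.

Next, $(E_0-J)J=P_0J=0$. So, if $(x_j,y_j)$ solves \eqref{eq:one}, then $(x_j-Jx_{j-1},y_j)$ solves \eqref{eq:one} with $E_0-J$ in place of $E_0$, for any choice of $x_{-1}$. With $x_{-1}=0$ and $x_{-1}=YZ^{m+1}$, respectively, the two pairs that gave \eqref{eq:four} become $((G-J)^j,H(G-J)^j)$ and $(\widehat YZ^{m-j},Z^{m-j})$. Lemma \ref{lem:elim} then gives the four identities. Likewise, \eqref{eq:test} with $x_{-1}=0$ gives
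\[
\bar E_kx_0=x_m-Jx_{m-1}=(I-\widehat YH)(G-J)^m,
\]
and the rates follow as in Theorem \ref{th:main}.
\end{proof}

For finite matrices and $J=\one u^T$ we have $\det(I-\lambda^{-1}C)=1-\lambda^{-1}$, so the shift moves an eigenvalue of the pencil from $1$ to $0$. The formula printed in \cite{bm} is $\widehat Y=Y-DJY$, where $D$ is the diagonal matrix of the eigenvalues of $V$, and it must be replaced by the one above. Indeed, for $\tG=J$ the second identity in \eqref{eq:pencil} determines $\widehat Y$ uniquely through its first row, while $DJY\ne JYZ$ whenever $u^TY\ne0$ and $D$ is not a multiple of $I$.

\subsection{Null recurrence}\label{sec:null}
In this subsection the matrices have finite size and come from a QBD process. That is, $A_{\pm1}=-B_{\pm1}$ and $A_0=I-B_0$, where $B_i\ge0$ and $B_{-1}+B_0+B_1$ is stochastic, and $G,V$ are the minimal nonnegative solutions of \eqref{eq:GV}. We assume recurrence, $G\one=\one$, and take $J=\one u^T$.

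Under null recurrence $V\one=\one$ as well, so $(I-\tG V)\one=0$ for every stochastic $\tG$. Theorem \ref{th:main} does not apply, but \eqref{eq:key} remains valid. We combine it with two standard properties of QBD processes (see \cite{blm:book} and, for the second, \cite[Section 2]{blm:shift}), which we prove so that no irreducibility assumption is required.

\begin{lemma}\label{lem:qbd}
Under the assumptions of this subsection:
\begin{enumerate}
\item every bounded solution $(x_j)_{j\ge0}$ of \eqref{eq:rec} satisfies $x_1=Gx_0$;
\item $U=A_0+A_1G$ is invertible, and $L=-U^{-1}A_1$ satisfies $\rho(L)\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1 it is enough to consider real vectors $x_j$. The matrices $S_0=0$, $S_{i+1}=B_{-1}+B_0S_i+B_1S_i^2$ increase and are bounded by $G$, so they converge to $G$ by minimality. If $x_j\ge0$ and $x_{j+1}=B_{-1}x_j+B_0x_{j+1}+B_1x_{j+2}$ for all $j$, induction on $i$ gives $x_{j+1}\ge S_ix_j$ for all $j$. Thus $x_1\ge Gx_0$ for nonnegative solutions. For a bounded solution, apply this to $c\one\pm x_j$ with $c$ large, and use $G\one=\one$.

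For part 2, write \eqref{eq:rec} as
\begin{equation}\label{eq:w}
Uw_j+A_1w_{j+1}=0,\qquad w_j=x_{j+1}-Gx_j.
\end{equation}
If $(U+zA_1)w=0$ with $|z|<1$, then $x_0=0$, $x_{j+1}=Gx_j+z^jw$ is a bounded solution, so $w=x_1=0$ by part 1. Hence $U$ is invertible and $\rho(L)\le1$, which suffices unless $\tau<1$. In that case, \eqref{eq:w} for $(x_0,x_1,x_2)=(V^2,V,I)$ gives $(I-GV)V=L(I-GV)$. The kernel of $I-GV$ is therefore invariant under $V$, and each $v$ in it satisfies $v=G^jV^jv\to0$. So $I-GV$ is invertible and $L$ is similar to $V$.
\end{proof}

\begin{theorem}\label{th:null}
For a recurrent QBD process with finitely many phases, let $\tG$ be stochastic and assume that there is no breakdown. Then, with or without the shift, the matrices $G_k$ are stochastic, converge to $G$, and satisfy $r(G-G_k)\le\tilde\sigma\tau$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:same} we may ignore the shift. Starting from $X_0=\tG$, choose stochastic matrices $X_{j+1}$ such that
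\begin{equation}\label{eq:fpi}
(A_0+A_1X_j)X_{j+1}=-A_{-1}.
\end{equation}
They exist because the affine map $X\mapsto B_{-1}+(B_0+B_1X_j)X$ preserves the compact convex set of stochastic matrices, and so has a fixed point in it.

For each $\ell\ge1$, the stochastic matrices $x_0=I$, $x_{j+1}=X_{\ell-j}x_j$, $0\le j\le\ell$, solve \eqref{eq:rec} for $0\le j<\ell$, with $x_1=X_\ell$ and $x_{\ell+1}=\tG x_\ell$. Taking $\ell=m$, we get $G_k=X_m$ from \eqref{eq:key}. By diagonal extraction, every limit point of $(X_\ell)$ is the term $x_1$ of an infinite bounded solution with $x_0=I$. Hence $X_\ell\to G$ by Lemma \ref{lem:qbd}.

Consequently $L_j=-(A_0+A_1X_j)^{-1}A_1$ exists for large $j$ and tends to $L$. Subtracting \eqref{eq:fpi} from $UG=-A_{-1}$ and using $(G-X_j)J=0$, we find
\[
G-X_{j+1}=L_j(G-X_j)(G-J).
\]
Given $\epsilon>0$, choose an operator norm with $\|L\|<\tau+\epsilon$, and then an index $i$ such that $\|L_j\|\le\tau+\epsilon$ for $j\ge i$. For $m\ge i$,
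\[
\|G-X_m\|\le(\tau+\epsilon)^{m-i}\,\|G-X_i\|\,\|(G-J)^{m-i}\|.
\]
All norms being equivalent, $r(G-G_k)\le(\tau+\epsilon)\tilde\sigma$ for every $\epsilon>0$.
\end{proof}

In particular, convergence is quadratic under null recurrence, provided that the eigenvalue $1$ of $G$ is simple and no other eigenvalue has modulus $1$, as is assumed in \cite[Section 4]{bm}.

\section{An application to quasi-Toeplitz matrices}\label{sec:qt}
The random walks in the quarter plane studied in \cite{bm} lead to infinite coefficients in the class $\mathcal{EQT}$ of extended quasi-Toeplitz matrices. This is a unital Banach algebra under the infinity norm, and it contains $\one u^T$ for every $u\in\ell^1$ \cite{bmmr}. The results of Section \ref{sec:main} and Sections \ref{sec:acc}--\ref{sec:pencil} thus apply as they stand.

Namely, suppose that the coefficients and $G,V,\tG$ belong to $\mathcal{EQT}$, that $\sigma\tau<1$, that $I-\tG V$ is invertible in $\mathcal{EQT}$, and that there is no breakdown. Then $G_k\to G$ in the infinity norm with rate at most $\sigma\tau$. If $G$ and $\tG$ are also stochastic and $u^T\one=1$, the rate is at most $\rho(G-\one u^T)\tau$, and the two variants give the same $G_k$ in exact arithmetic. This agrees with their comparable performance reported in \cite[Section 6]{bm}. We make no claim about infinite matrices with $\sigma\tau=1$.

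\section{Conclusions}\label{sec:con}
The defect-correction SDA solves a three-term recurrence on an interval of length $2^k$, with $\tG$ as the boundary condition at the far end. When there is no breakdown, $\sigma\tau<1$ and $I-\tG V$ is invertible, the explicit solution \eqref{eq:test} gives the error and both convergence rates. The shift changes $E_k$ and $Q_k$ but not the approximations to $G$. For recurrent QBD processes with finitely many phases and stochastic $\tG$, the same boundary value problem gives the accelerated rate without the two conditions involving $V$.

\end{document}
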